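# Learning Sat-k formulas over monomials and k-ambiguous Büchi automata from membership queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that the assignments of $n$ variables can be colored with $m$ colors so that $f(x\wedge y)=f(x)$ whenever $x$ and $y$ have the same color. We prove that $f$ is PAC learnable with membership queries in time $(mn)^{O(\log^2 n)}$. This gives quasi-polynomial algorithms for monotone term decision lists and for decision trees that test Horn clauses. For fixed $k$, it also gives them for Sat-$k$ formulas over monomials, and for $k$-ambiguous Büchi automata whose language depends only on the letters occurring infinitely often. For arbitrary $k$-ambiguous Büchi automata with $s$ states we obtain time $2^{O(k\sqrt s\log^2 s)}$, provided that queries may be written as straight-line programs. All the algorithms are distribution-free and improper.

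## 1 Introduction

Three ideas account for many of the distribution-free algorithms that learn formulas with membership queries. Angluin, Frazier and Pitt [4] intersect examples, and so learn Horn formulas. Bshouty [9] builds monotone approximations, and learns a function in time polynomial in its DNF and CNF sizes. Bergadano, Catalano and Varricchio [6] count accepting paths. Using multiplicity automata [7], they learn $k$-ambiguous automata for fixed $k$, and hence Sat-$k$-DNF formulas and decision trees.

The last result suggests that bounded ambiguity is itself a reason for learnability. Its proof, however, needs a Hankel matrix of small rank. There are two natural settings in which ambiguity is bounded and the rank is not small.

The first arises when variables are replaced by *monomials*, that is, conjunctions of unnegated variables. A decision list that tests monomials is unambiguous. Yet it can express any monotone DNF, and these may need exponentially large multiplicity automata [5]. Guijarro, Lavín and Raghavan [12] studied such lists and learned some subclasses. The algorithm of [10] for combinations of $d$ monotone formulas has a time bound exponential in $d$, which for a list is the number of changes of output.

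The second setting is that of infinite words. Polynomial algorithms are known for weak deterministic automata [16] and for strongly unambiguous Büchi automata [2]. The general algorithm of [3] is polynomial in a representation that may be exponentially larger than an unambiguous automaton.

We prove the following, where $s$ is the size of the target.

1. A function with a coloring as in the abstract is learnable in time $(mn)^{O(\log^2n)}$. This applies whenever its positive and negative examples can be covered by $m$ monochromatic sets closed under intersection.
2. Decision trees that test Horn clauses, including all monotone term decision lists, are learnable in time $(sn)^{O(\log^2n)}$. Sat-$k$ formulas over monomials are learnable in time $(sn)^{O(k\log s\log^2n)}$.
3. The latter bound also holds for $k$-ambiguous Büchi automata over $n$ letters, if acceptance depends only on the set of recurring letters.
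4. All $k$-ambiguous Büchi automata are learnable in time $2^{O(k\sqrt s\log^2s)}$ from queries written as straight-line programs.

Items 1–3 use ordinary membership queries. We know of no earlier quasi-polynomial bound for these classes, and of no earlier subexponential bound in item 4. We do not obtain polynomial time, so the algorithms of [4, 6, 9] remain faster on their own classes.

The main difficulty is that the colors are hidden. Two examples of different colors may also keep their label when intersected, so queries do not reveal the color classes. We never try to find them. A semidefinite program predicts the label of an example from the labels of its intersections with other examples, and we learn those labels recursively. After $O(\log n)$ steps, either the intersections have lost half of the variables, or we find half of the variables that are simultaneously true on a noticeable part of the distribution. Both cases halve the dimension.

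## 2 Preliminaries

The learner receives labeled examples from an unknown distribution, may ask membership queries, and knows the size parameters, which we take to be at least 2 (except for $k\ge1$). With probability $1-\delta$ it must return a hypothesis of error at most $\varepsilon$ that can be evaluated within the stated time. Our bounds omit a factor polynomial in $1/\varepsilon$ and $\log(1/\delta)$. For automata they also omit a factor polynomial in the alphabet size and the maximum example length. Logarithms are in base 2.

Write $\ell=2f-1$ for the label as a sign. The *advantage* of a function $g$ with values in $[-1,1]$ is $\mathbf E[\ell g]$. A Boolean hypothesis of error at most $1/4$, read as a sign, has advantage at least $1/2$. We use a standard form of smooth boosting, in the spirit of [14].

**Lemma 1** *Let $0<\eta<1$. Suppose that a weak learner, given a sampler for a distribution $\nu'\le(4/\eta)\nu$, returns a number $\gamma>0$ and a function of advantage at least $\gamma$ under $\nu'$. Then we obtain a hypothesis of error at most $\eta$ under $\nu$, after calls whose numbers satisfy $\sum\gamma^2\le4/\eta^2$.*

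*Proof.* Start with $h=0$. Estimate $Z=\mathbf E_\nu|\ell-h|$ within $\eta/4$. If the estimate is below $3\eta/4$, return the sign of $h$, whose error is at most $Z\le\eta$.

Otherwise $Z\ge\eta/2$. Call the weak learner on $\nu'=|\ell-h|\nu/Z$, sampled by rejection. Its answer $g$ satisfies $\mathbf E_\nu[(\ell-h)g]\ge\eta\gamma/2$. Replace $h$ by $h+(\eta\gamma/2)g$, truncated to $[-1,1]$. The quantity $\mathbf E_\nu(\ell-h)^2$, initially 1, decreases by at least $(\eta\gamma/2)^2$. ∎

The density bound $4/\eta$ does not depend on $\gamma$, and this will be essential.

By Lemma 1, together with repetition and testing, it suffices to reach error $1/8$ with probability $2/3$ under every distribution. Each estimate, repeated trial and rejection sampling below is run with failure probability $2^{-\lambda}$, at a cost linear in $\lambda$. We choose $\lambda$ when counting these operations, and until then assume that none fails. A run that exceeds its time bound is stopped.

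## 3 Prediction from pairs

The next lemma uses the theta body of a graph [11, 15].

**Lemma 2** *Let the vertices of a graph $G$ be partitioned into at most $m$ unknown classes. Each class is either labeled positive and is a clique, or labeled negative and is an independent set. Given $G$ and $m$, a deterministic polynomial-time algorithm finds the labels of all but $4m^2$ vertices.*

*Proof.* Let $V$ be the vertex set. Let $Q(G)$ consist of the vectors $q\in\mathbb R^V$ for which there is a positive semidefinite matrix $X$, indexed by $\{0\}\cup V$, with
$$X_{00}=1,\qquad X_{0v}=X_{vv}=q_v,\qquad X_{uv}=0\ \text{ for distinct nonadjacent }u,v.$$
This set is convex and contains the indicator of every clique, including the empty one. If $I$ is independent, evaluating $X$ on the vector $(1,-\mathbf 1_I)$ gives
$$\sum_{v\in I}q_v\le1.\tag{1}$$

Maximize $\min_v(q_v+p_v)$ over $q\in Q(G)$ and $p\in Q(\overline G)$. The indicators of the positive and of the negative vertices, divided by $m$, show that the optimum is at least $1/m$.

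The feasible matrices have bounded entries. The choice $q_v=1/(2|V|)$, with all other free entries zero, gives $X\succeq \mathrm{Id}/(6|V|)$. The ellipsoid method [11] therefore applies. It returns $\tilde q,\tilde p$ that are coordinatewise within $1/(8m)$ of a feasible pair $q,p$ of value at least $7/(8m)$.

Declare $v$ positive if $\tilde q_v\ge\tilde p_v$, and negative otherwise. In the first case $q_v\ge1/(4m)$, and in the second $p_v\ge1/(4m)$. By (1), applied to $G$ and $\overline G$, each class contains at most $4m$ mistakes. ∎

For the rest of the paper put
$$N=128m^2,\qquad \eta=\frac1{32N^2},\qquad K=\frac4\eta .$$

Suppose that the examples have $m$ hidden colors and that the color determines the label. Let $\Gamma$ be a Boolean function on pairs of examples that equals the common label on every pair of the same color.

Draw $N-1$ independent examples from a distribution $\nu$, called *landmarks*, and a uniform position in $\{1,\dots,N\}$. The *landmark rule* labels a new example as follows. Insert it among the landmarks at that position. Join two positions when $\Gamma=1$ in both orders, and apply Lemma 2.

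If the new example is drawn from $\nu$, the $N$ examples are independent of the position. By the leave-one-out argument [13], the expected error is at most $4m^2/N=1/32$.

Now replace the values of $\Gamma$ by approximations, each wrong with probability at most $\eta$. The expected error is then at most $1/32+N^2\eta=1/16$. So a trial has error at most $1/8$ with probability at least $1/2$. By repeating and testing we obtain a rule of advantage at least $1/2$.

## 4 Meet colorings

Order $\{0,1\}^n$ coordinatewise. Write $x\wedge y$ for the coordinatewise conjunction and $|x|$ for the number of ones.

**Definition 1** A *meet coloring* of $f:\{0,1\}^n\to\{0,1\}$ is a coloring of $\{0,1\}^n$ such that $f(x\wedge y)=f(x)=f(y)$ whenever $x$ and $y$ have the same color.

We assume nothing about the complexity of the coloring. Let $f$ have one with $m$ colors. The landmark rule applies with $\Gamma(x,y)=f(x\wedge y)$. Denote by $\nu\wedge\nu$ the distribution of the meet of two independent examples from $\nu$. Its labels are obtained by membership queries.

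We define a procedure $\mathrm{Learn}(\nu,a,b)$ that reaches error $\eta$ for any $\nu$ supported in the interval $[a,b]=\{x:a\le x\le b\}$. The *dimension* of this interval is $\Delta=|b|-|a|$. A point $x$ of the interval is *low* if $|x|-|a|\le\Delta/2$, and *high* otherwise.

If $\Delta=0$, one query suffices. Otherwise Learn applies Lemma 1. On each distribution $\nu_0$ that the lemma presents, its weak learner runs $\mathrm{Climb}(\nu_0,0)$, which we now describe. Put $L=\lceil\log(n+3)\rceil$.

**$\mathrm{Climb}(\nu_t,t)$ for $t<L$.** Apply Lemma 1 to $\nu_t\wedge\nu_t$, with $\mathrm{Climb}(\cdot,t+1)$ as weak learner. This gives a hypothesis $h$ of error $\eta$. Return a landmark rule for $\nu_t$ that uses $h(x\wedge y)$ in place of $\Gamma(x,y)$. Its advantage is at least $1/2$.

**$\mathrm{Climb}(\nu_L,L)$.** Estimate the mass of the low points within $1/6$.

*Case 1: the estimate is at least $1/2$.* Let $\nu^*$ be $\nu_L$ conditioned on being low, and draw the landmarks from $\nu^*$. For each landmark $y$, call Learn on the distribution of $x\wedge y$, where $x\sim\nu^*$. It is supported in $[a,y]$, which has dimension at most $\Delta/2$. These calls approximate the values of $\Gamma$ that involve the new example, and queries give the values between landmarks.

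Return the resulting landmark rule on low points, and 0 elsewhere. Its advantage under $\nu_L$ is at least $1/6$.

*Case 2: the estimate is below $1/2$.* Find a high point $y$ such that
$$\nu_0\{x:x\ge y\}\ge\frac1{4K}.\tag{2}$$
Abandon the $L+1$ pending calls of Climb that started from $\nu_0$. Call Learn on $\nu_0$ conditioned on $x\ge y$. This distribution is supported in $[y,b]$, which has dimension less than $\Delta/2$.

As the weak hypothesis for $\nu_0$, use the answer on the points $x\ge y$, and 0 elsewhere. Its advantage is at least $(1-2\eta)/(4K)\ge1/(8K)$.

It remains to show that $y$ can be found.

**Lemma 3** *A point $y$ drawn from $\nu_L$ satisfies $\nu_0\{x:x\ge y\}\ge1/(2K)$ with probability at least $7/8$.*

*Proof.* Put $p_t(y)=\nu_t\{x:x\ge y\}$. Lemma 1 gives $\nu_{t+1}\le K(\nu_t\wedge\nu_t)$. A meet lies above $y$ exactly when both of its arguments do. Hence, for every $y$,
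$$p_{t+1}(y)\le Kp_t(y)^2,\qquad\text{and so}\qquad Kp_L(y)\le\bigl(Kp_0(y)\bigr)^{2^L}.$$
If $p_0(y)<1/(2K)$, then $\nu_L\{y\}\le p_L(y)\le2^{-n-3}$. There are at most $2^n$ such points. ∎

In Case 2 the high points have mass at least $1/3$. A draw from $\nu_L$ is therefore high and satisfies the bound of Lemma 3 with probability at least $1/3-1/8$. We find a point satisfying (2) by drawing candidates and estimating $p_0$.

We now count the cost. The dimension is halved between nested calls of Learn, and at most $L+1$ calls of Climb lie between them. The recursion thus has depth $D=O(\log^2n)$. Every advantage is at least $1/(8K)$. Hence there is a number $B=(mn\lambda)^{O(1)}$ with the following properties.

- Each call makes at most $B$ recursive calls and draws at most $B$ examples.
- Each hypothesis is evaluated with at most $B$ steps and $B$ evaluations of hypotheses from deeper calls.
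- Each sampler produces an example from at most $B$ draws of an enclosing sampler, $B$ evaluations of hypotheses, and one query.

The number of calls, the cost of an evaluation and the cost of an example are all $B^{O(D)}$. Taking $\lambda$ to be a suitable polynomial in $mn$ makes the total failure probability less than $1/3$. This proves

**Theorem 1** *The functions of $n$ variables that have a meet coloring with $m$ colors are PAC learnable with membership queries in time $(mn)^{O(\log^2n)}$.*

## 5 Decision trees and Sat-k formulas

Suppose that $\{0,1\}^n$ is covered by $m$ sets that are closed under $\wedge$ and on which $f$ is constant. Coloring each point by one set containing it gives a meet coloring. Thus a Horn formula with $s$ clauses needs at most $s+1$ colors. A function with an $s$-term DNF and an $s'$-clause CNF needs at most $s+s'$. For any Boolean combination of several functions, the product of their colorings can be used.

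The models of a Horn clause are closed under $\wedge$. So are its non-models, which form a subcube. In a decision tree whose nodes test Horn clauses, the points reaching a given leaf therefore form a closed set. A monomial is the negation of a Horn clause, and we obtain

**Theorem 2** *Decision trees with $s$ leaves whose nodes test Horn clauses, and in particular monotone term decision lists of length $s$, are PAC learnable with membership queries in time $(sn)^{O(\log^2n)}$.*

Extending this to clauses with two positive literals would give a quasi-polynomial algorithm for all DNF formulas, by a standard reduction (see [4]). Replace each $\bar x_i$ by a new variable $x_i'$, and add the terms $x_ix_i'$ and $\bar x_i\bar x_i'$.

A *Sat-$k$ formula over monomials* is a disjunction of terms, at most $k$ of which are true on any assignment. Each term is a conjunction of monomials and negated monomials. The size $s$ counts both the terms and the monomials. When every monomial is a single variable, these are the formulas of [6].

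Each term defines a set closed under $\wedge$, so $s$ colors suffice for the positive points. For the negative points we use bounded ambiguity, through a variant of the classical bound on dominating sets in tournaments.

**Lemma 4** *Let $J$ be a nonempty finite set. Let "$\tau$ kills $j$" be a relation between subsets and elements of $J$ that is preserved when $\tau$ is enlarged. Suppose that every $S\subseteq J$ has at most $k$ elements $j$ not killed by $S\setminus\{j\}$. Then some $\tau\subseteq J$ of size at most $2k(\log|J|+1)$ kills every element outside $\tau$.*

*Proof.* Draw $2k+1$ independent uniform elements of $J$. At most $k$ positions hold an element that differs from all the others and is not killed by them. By symmetry, the last position does so with probability less than $1/2$. Hence some choice of $2k$ elements leaves fewer than half of $J$ neither chosen nor killed. Repeat on the elements that remain. ∎

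Let $P_j$ be the conjunction of the unnegated monomials of term $j$. Say that $\tau$ kills $j$ if term $j$ is false on every assignment satisfying all $P_i$, $i\in\tau$.

Given $S$, let $z$ be the least assignment satisfying all $P_i$, $i\in S$. If $j\in S$ is not killed by $S\setminus\{j\}$, then term $j$ is true on some assignment above $z$. Its negated monomials remain false at $z$, so the term is true at $z$. This can happen for at most $k$ terms, as Lemma 4 requires.

For a negative point $x$, apply the lemma to $J(x)=\{j:P_j(x)=1\}$, taking $\tau=\emptyset$ if $J(x)$ is empty. For each $j\in\tau$, choose a monomial that occurs negated in term $j$ and is true at $x$. The color of $x$ consists of $\tau$ and these monomials. There are $s^{O(k\log s)}$ colors.

Let $x$ and $y$ have this color. The chosen monomials and all $P_i$, $i\in\tau$, are true at $x\wedge y$. At that point, the terms in $\tau$ are false because of the chosen monomials, and the other terms of $J(x)$ are killed. Every remaining term has $P_j=0$. So $x\wedge y$ is negative, and Theorem 1 gives

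**Theorem 3** *Sat-$k$ formulas over monomials, of size $s$, are PAC learnable with membership queries in time $(sn)^{O(k\log s\log^2n)}$.*

## 6 k-ambiguous Büchi automata

A Büchi automaton accepts an infinite word if some run from an initial state enters accepting states infinitely often. It is *$k$-ambiguous* if every word has at most $k$ such runs. Examples and queries are pairs $(u,v)$ of finite words with $v$ nonempty. We put $f(u,v)=1$ if $uv^\omega$ is accepted.

We may assume that each of the $s$ states lies on an accepting run. Then at most $k$ paths with a given label join two given states. Since loops can be repeated, this has two consequences.

- **(A)** No word labels two different loops at the same state.
- **(B)** If $v$ loops at two different states, no power of $v$ leads from one to the other.

Let $M_1(w)$ be the matrix counting the paths labeled $w$, and let $M_0(w)$ count those that enter no accepting state. Put
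$$M(w)=M_1(w)\oplus M_0(w)\oplus(1).$$
This is a morphism of dimension $2s+1$ with finite image. Write $w\equiv w'$ if $M(w)=M(w')$. Replacing the nonempty factors of an infinite product by equivalent nonempty words preserves acceptance. A nonempty word $x$ is *idempotent* if $xx\equiv x$. Every nonempty word has an idempotent power.

A word $w$ *respects* a tuple $\sigma$ of indices if $M(w)_{ii}>0$ for every $i$ in $\sigma$. Put $c=\lceil4k(2\log s+1)\rceil$.

**Lemma 5** *For every word $u$ and every idempotent $x$ there is a $c$-tuple $\sigma$, respected by $x$, such that $f(u,xw)=f(u,x)$ for all $w$ respecting $\sigma$.*

We call $\sigma$ a *certificate* of $(u,x)$.

*Proof.* Shorter tuples can be padded with the last index. Call a pair of states $(q,q')$ an *item* if $x$ loops at both states and $q$ is reachable by $ux$.

We first make an observation. Suppose that $f(u,xw)=1$, and put $v=xwx$. Then there is an item $(q,q')$ such that a power of $v$ leads from $q$ to $q'$, and a power of $v$ labels an accepting loop at $q'$, that is, a loop entering an accepting state.

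To see this, take an accepting run on $u(x^{s+2}w)^\omega$. In each block $x^{s+2}$, two of the $s+1$ inner boundaries carry the same state, so $x$ loops at that state. Mark one of these boundaries. The factors between consecutive marks are equivalent to $v$. Let $q$ be the first marked state, and let $q'$ be a state marked infinitely often.

If $f(u,x)=1$, the observation with $w$ empty gives a state that is reachable by $ux$ and at which $x$ has an accepting loop. Its index in $M_1$ is a certificate.

Now let $f(u,x)=0$. Call an item $(q,q')$ *live* under a set $\tau$ of items if there are words $a,b$, both looping at all the states of $\tau$, such that $a$ leads from $q$ to $q'$ and $b$ labels an accepting loop at $q'$. Otherwise $\tau$ kills the item.

Suppose that each of $k+1$ distinct items $(q_i,q_i')$ is live under the others, with words $a_i,b_i$. Consider the word
$$ux\,a_1\cdots a_{k+1}\,(b_1\cdots b_{k+1})^\omega .$$
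For each $i$ it has an accepting run that reaches $q_i$, loops there until $a_i$, moves to $q_i'$, and loops there forever. These $k+1$ runs are distinct, which is impossible.

By Lemma 4, some set $\tau$ of at most $c/2$ items kills all the others. For each $(q,q')\in\tau$, put in $\sigma$ the index of $q$ in $M_0$ and the index of $q'$ in $M_1$. The word $x$ respects $\sigma$, since an accepting loop at $q$ would give $f(u,x)=1$.

Suppose that $w$ respects $\sigma$ and $f(u,xw)=1$. The item $(q,q')$ given by the observation is live under $\tau$, so it belongs to $\tau$. If $q\ne q'$, this contradicts (B). If $q=q'$, a power of $v$ labels both an accepting and a non-accepting loop at $q$, which contradicts (A). ∎

Color each pair $(u,x)$ by its label and one of its certificates. This uses $m=2(2s+1)^c=s^{O(k\log s)}$ colors. If $(u,x)$ and $(u',y)$ have the same color, then
$$f(u,xy)=f(u,x).\tag{3}$$

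A *Muller language* over $n$ letters is one in which membership depends only on the set of letters occurring infinitely often. Represent this set by the vector $z\in\{0,1\}^n$ that is 0 exactly on its letters. The language becomes a Boolean function of $z$, and a query at $z$ is answered with a period that lists those letters. Give the unused vector $1^n$ the label 0 and a color of its own.

Give every other $z$ the color of a pair with empty prefix whose period is an idempotent containing exactly the letters of $z$. Concatenation of periods corresponds to $\wedge$, so (3) says that this is a meet coloring. Hence

**Theorem 4** *Muller languages over $n$ letters that are accepted by $k$-ambiguous Büchi automata with $s$ states are PAC learnable with ordinary membership queries in time $(sn)^{O(k\log s\log^2n)}$.*

## 7 Succinct queries

In this section the language is arbitrary, but we strengthen the queries. The words $u$ and $v$ may be given by *straight-line programs*, that is, sequences of concatenations starting from letters. A teacher who holds the automaton can answer in time polynomial in the size of the programs. The words themselves may be exponentially longer.

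We keep the notation of Section 6. Put $R=(2s+1)^{2c}+1$, choose a prime $p$ with $R<p\le2R$, and let $\pi=R\,|GL_R(\mathbb F_p)|$. For a nonempty word $z$ write $\langle z\rangle=z^\pi$, and call such words *stable*. Forming this power takes $m^{O(1)}$ concatenations.

A stable word is idempotent under every morphism of dimension at most $R$ over $\mathbb F_p$. It is also idempotent under $M$, whose entries are smaller than $p$. We replace each example $(u,v)$ by $(u,\langle v\rangle)$.

The next lemma is familiar for unambiguous monoids of relations [8].

**Lemma 6** *Let $E$ be an idempotent in a finite monoid $\mathcal M$ of nonnegative integer matrices, and let $F=\{i:E_{ii}>0\}$. Then $E$ has rank $|F|$. Restriction to $F\times F$ is multiplicative on $E\mathcal ME$ and sends $E$ to the identity. Every matrix of $E\mathcal ME$ has zero diagonal outside $F$.*

*Proof.* The powers of $E$ are bounded, so its restriction to $F$ is the identity. Its rank equals its trace $|F|$. Since $E$ equals all its powers, each positive entry is witnessed by a path through $F$.

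Suppose that both row $r$ and column $r$ of $E$ are nonzero. Then $E_{ir}E_{rj}>0$ for some $i,j\in F$. This forces $i=j$, and hence $r\in F$. Therefore $A_{ir}B_{rj}>0$, with $A,B\in E\mathcal ME$, is possible only for $r\in F$. The remaining claims follow. ∎

Write $\mathrm{Fix}(x)$ for this set when $E=M(x)$. The *rank* of a word is the rank of its matrix under $M$.

We also need the algorithm for multiplicity automata [5, 7], with the binary search of [17].

**Lemma 7** *Let $\mathcal C$ be a finite set of Boolean functions on words that are invariant under $\equiv$, and let $\mathcal S$ be a finite set of words. With polynomially many steps and evaluations we obtain one of the following.*

1. *An overflow: a nonsingular matrix of order $R+1$ over $\mathbb F_p$ whose rows are indexed by words, and whose columns are evaluations of the constant 1 or of functions $w\mapsto g(wr)$, $g\in\mathcal C$.*
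2. *A morphism $\mu$ of dimension at most $R$ and vectors $\gamma_g$, such that $g(w)=(\mu(w)\gamma_g)_1$ for all $g\in\mathcal C$ and $w\in\mathcal S$. Equivalent words of $\mathcal S$ have the same matrix under $\mu$.*

*Proof.* Maintain words $a_i$ and functions $g_j$ such that $H=(g_j(a_i))$ is nonsingular. Start with the empty word and the constant 1. For a letter $e$ put $\mu(e)=(g_j(a_ie))H^{-1}$, and for a function $g$ put $\vec g(w)=(g(a_iw))_i$ and $\gamma_g=(g(a_i))_i$.

Test the identity $\vec g(w)=\mu(w)\gamma_g$ for all $w\in\mathcal S$, and for all $g$ in $\mathcal C$ or among the $g_j$. If it always holds, we have the second outcome. Its last assertion follows from $\mu(w)H=(g_j(a_iw))$.

Otherwise, as $w=w'w''$ ranges over the factorizations of a failing word, the vector $\mu(w')\vec g(w'')$ differs at the two ends. Binary search finds a letter $e$, a suffix $r$ and a coordinate $i$ at which $\vec g(er)$ and $\mu(e)\vec g(r)$ differ. Add the word $a_ie$ and the function $g(\cdot\,r)$. The Schur complement of $H$ in the enlarged matrix is that nonzero difference. ∎

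Functions of the form $f(\cdot,y)$ never cause an overflow. As in [6], acceptance is a polynomial of degree at most $k$ in the number of accepting runs. So all functions $w\mapsto f(wr,y)$ are polynomials of degree at most $k$ in the numbers of paths that reach the $s$ states on $w$. With the constant 1 they span a space of dimension at most $(s+1)^k\le R$.

A *conflict* is a triple $(u,x,x')$ in which $x$ is stable, $x'=\langle xzx\rangle$ for some $z$, and $f(u,x)\ne f(u,x')$. A morphism *separates* it if $\mu(x)\ne\mu(x')$.

**Lemma 8** *Given finitely many conflicts and a finite set $\mathcal S$ of words, we can find a morphism over $\mathbb F_p$ of dimension $m^{O(1)}$ that separates all the conflicts and gives equal matrices to equivalent words of $\mathcal S$. The algorithm fails with probability at most $2^{-\lambda}$, and its time is polynomial in $m$, $\lambda$ and the input size.*

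*Proof.* For a conflict $(u,x,x')$ and a word $w$, put $X=\langle xwx\rangle$ and $X'=\langle Xx'X\rangle$. Define the *test* of the conflict by
$$T(w)=1\iff f(u,X)\ne f(ux',X').$$
When $T(w)=1$, a *step by $w$* has one of two outcomes.

- If $f(u,X')=f(ux',X')$, we replace the conflict by the conflict $(u,X,X')$. A morphism of dimension at most $R$ that separates the new one also separates the old one, since $\mu(x)=\mu(x')$ implies $\mu(X)=\mu(X')$.
- Otherwise $f(ux,X')=f(u,X')\ne f(ux',X')$. We declare the conflict *settled* by the function $f(\cdot,X')$.

Let $\sigma$ and $\sigma'$ be certificates of $(u,x)$ and $(u,x')$. By Lemma 6, $x$ respects both. The test has two properties.

(i) If $w$ respects $\sigma$ and $\sigma'$, then $T(w)=1$. Indeed $X$ respects both, so $f(u,X)=f(u,x)$ and $f(ux',X')=f(u,x'X)=f(u,x')$.

(ii) Say that $w$ is *absorbed* if $xwx$ and $x$ have the same rank. Then $X\equiv x$ and $X'\equiv x'$, so $T(w)=1$ and the step leaves the test unchanged. A step by any other word settles the conflict or lowers the rank of $x$.

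The algorithm works in rounds. Let $(u_j,x_j,x_j')$ be the unsettled conflicts. For each of them, apply Lemma 7 to its test, on $\mathcal S$ together with all the words $x_j,x_j'$. If there is no overflow, scan the conflicts and keep the morphism of each one not separated by the morphisms already kept. Its own morphism does separate it, because $T(x)=1$ and $T(x')=0$. If at most $(2s+1)R$ morphisms are kept, stop.

Otherwise treat each conflict as follows. Let $\mathcal W$ be the set of words on which its test was evaluated. Choose a random sequence of factors from the words $xvx$ and $(xvx)^{\pi-1}$, where $v\in\mathcal W$ and $T(v)=1$. List the words of $\mathcal W$, followed by all words
$$g\,(xwx)\,h^{\pi-1},\tag{4}$$
where $w\in\mathcal W$ and $g,h$ are products of initial segments of the sequence. Go through the list, making a step whenever the current test accepts, until the list ends or the conflict is settled.

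Call a round *clean* if this treatment would settle no conflict and lower no rank. Each conflict can spoil at most $2s+1$ rounds. It therefore suffices to prove that the algorithm stops in a clean round. In such a round, every accepted word of a list is absorbed.

Fix a conflict. Let $W=M^{\otimes2c}$, and let $\theta=(\sigma,\sigma')$, an index of $W$. By Lemma 6, the accepted words $v\in\mathcal W$ give matrices $W(xvx)$ that permute the fixed indices of $W(x)$, because their restrictions have nonnegative integer inverses. Let $O$ be the orbit of $\theta$ under these permutations.

Our random sequence is a random walk on a connected undirected multigraph with vertex set $O$. By [1], polynomial length suffices for it to visit all of $O$ except with exponentially small probability. We claim that
$$T(w)=\frac1{|O|}\sum_{i,j\in O}W(xwx)_{ij}\qquad(w\in\mathcal W).\tag{5}$$
If $T(w)=1$, the submatrix is a permutation matrix and (5) holds. Conversely, suppose that an entry $(i,j)$ of the submatrix is positive. Choose $g$ and $h$ taking $\theta$ to $i$ and to $j$. The word (4) then respects both certificates, so it is accepted and hence absorbed. Thus $w$ is absorbed and $T(w)=1$. This proves (5).

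The right side of (5) is a linear function of $W(w)$, and $|O|<p$. Its Hankel rank over $\mathbb F_p$ is at most $R-1$. There is therefore no overflow.

Next suppose that conflicts $i$ and $j$ have the same certificates, and that $x_i$ and $x_j$ have the same rank. Then $T_i(x_j)=1$ by (i). The word $x_j'$ has smaller rank than $x_j$, since otherwise they would be equivalent. So it is not absorbed by $x_i$, and $T_i(x_j')=0$. The morphism of $i$ thus separates $j$. At most one morphism is kept for each rank and pair of certificates, and the algorithm stops.

Finally apply Lemma 7 to all the settling functions, on $\mathcal S$ and the words $ux,ux'$ of the settled conflicts. Its morphism separates those conflicts. Return its direct sum with the morphisms kept.

All words are stored in one shared program. Extracting a prefix or a suffix does not increase the depth, and adds a number of instructions at most proportional to the depth. All other operations contribute polynomially many concatenations in total. So the program has polynomial size. ∎

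**Lemma 9** *Let $\nu$ be a distribution on pairs $(u,x)$ with $x$ stable, and let $q>0$. From polynomially many examples in $m$, $\lambda$ and $1/q$, a polynomial-time procedure either reports failure or returns a function of advantage at least $q/4$. It returns such a function whenever some value of $\mathrm{Fix}(x)$ has probability at least $q$. These guarantees fail with probability at most $2^{-\lambda}$.*

*Proof.* Draw a sample. For each example $(u,x)$ and each period $y$ in it, form the triples
$$(u,x,\langle xyx\rangle)\qquad\text{and}\qquad(ux,y,\langle yxy\rangle).$$
Apply Lemma 8 to those that are conflicts, with $\mathcal S$ containing the periods of all the triples. Call the resulting morphism $\mu$.

For each $y$, Lemma 7 gives a multiplicity automaton that computes $f(ux,y)$ on the sample. Define $g_y(u,x)$ to be its prediction, read as a sign, if
$$\mu(\langle xyx\rangle)=\mu(x)\qquad\text{and}\qquad\mu(\langle yxy\rangle)=\mu(y),\tag{6}$$
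and to be 0 otherwise. On a sample point satisfying (6), neither triple is a conflict. Therefore
$$f(u,x)=f(u,\langle xyx\rangle)=f(ux,\langle yxy\rangle)=f(ux,y),$$
and the prediction is correct.

If $\mathrm{Fix}(x)=\mathrm{Fix}(y)$, then $\langle xyx\rangle$ loops at all of this set. It has the rank of $x$ and so is equivalent to $x$. Likewise $\langle yxy\rangle\equiv y$. Hence (6) holds for all such sample points.

Return a function $g_y$ of empirical advantage at least $q/2$, if there is one. Each $g_y$ is described by $m^{O(1)}$ bits per letter of the alphabet, whatever the sample size. Hoeffding's inequality and a union bound over descriptions give both guarantees. ∎

We can now describe the learner. It applies Lemma 1 with accuracy $\eta$, and its weak learner first tries Lemma 9. If that reports failure, the weak learner uses the landmark rule with $\Gamma((u,x),(u',y))=f(u,xy)$, which is legitimate by (3). For a landmark $(u',y)$, the two values needed on a new example $(u,x)$ are
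$$f(u',\langle yxy\rangle)\qquad\text{and}\qquad f(ux,\langle yxy\rangle).$$
We learn each by a recursive call. By Lemma 6, all the fixed sets in these calls are contained in $\mathrm{Fix}(y)$.

Thus every call has a set $F$ that contains the fixed sets of its examples. At the top, $F$ consists of all $2s+1$ indices. Put $d=\lceil\sqrt s\rceil$, and call a period $x$ *shallow* if $|F\setminus\mathrm{Fix}(x)|\le d$. If no shallow landmark is ever drawn, the recursion has depth at most $(2s+1)/d$. We abort beyond that depth.

By Lemma 1, a call has at most $m^{O(1)}/q^2$ rounds that use Lemma 9, and these do not recurse. It has only $m^{O(1)}$ rounds that use landmarks, since these have advantage $1/2$. With $\lambda=m^{O(1)}$, the total number of landmarks is at most some $\Lambda=m^{O(\sqrt s)}$ that does not depend on $q$. Choose
$$q=\frac1{100\,\Lambda\,(2s+2)^d}.$$

When Lemma 9 reports failure, every fixed set has probability less than $q$. There are at most $(2s+2)^d$ shallow fixed sets. So the probability of ever drawing a shallow landmark is at most $1/100$.

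There are $m^{O(\sqrt s)}$ calls, and evaluating a hypothesis costs $m^{O(\sqrt s)}/q^2$. An example at any depth costs $m^{O(\sqrt s)}$ original examples and such evaluations. The total time is $m^{O(\sqrt s)}$, and $\lambda=m^{O(1)}$ suffices for a union bound over all failures. Since $\log m=O(k\log^2s)$, we have proved

**Theorem 5** *The $k$-ambiguous Büchi automata with $s$ states are PAC learnable in time $2^{O(k\sqrt s\log^2s)}$ from ultimately periodic examples and membership queries written as straight-line programs.*
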